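# Cascade Source Coding with a Side Information "Vending Machine" Controlled in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source coding with a side information "vending machine" (VM), the encoder tells the decoders which measurements to take. Block codes compute these instructions from the whole source block, so the action on the first sample may depend on the last. Here each instruction must be sent, as a prefix-free word over one link, in the slot in which its sample is measured. Reconstructions may be delayed.

For finite memoryless sources, the rate-distortion-cost region is found for the cascade whose end node measures side information shared by the first two nodes. The lossless region is found for the cascade-broadcast network. There, real-time operation is free once the broadcast rate reaches $\log|\mathcal A|+2$, where $\mathcal A$ is the action set.

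Optimal control words must in general carry data about earlier samples. Moreover, unlike in block coding, adaptive actions can lower the rate of lossy coding on a single link. Among single-link problems with block coding rate at most $R$, the largest gain from each of these two effects is $\log R+O(1)$ bits per sample.

## I. Introduction

A side information VM [2] lets a decoder choose, at a cost, the channel through which it observes each source sample. Ahmadi, Choudhuri, Simeone and Mitra [1] placed VMs in cascade and cascade-broadcast networks and drew two structural conclusions for the models they solved. Layered codes are optimal, with a base layer that sets the actions and coarsely describes the samples being acted on. Also, nothing is gained by adapting the actions to earlier measurements.

In these models the encoder sees the entire block before any measurement is made. This is appropriate for a stored database. In a sensor network, the other application named in [1], a sample can be measured only while it is present. The control is then urgent, even though the reconstruction is not. We ask what such real-time control costs, and whether the two conclusions survive it.

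### A. Related Work

The cascade without a VM, with degraded side information, was solved in [3]. A VM shared by several decoders was treated in [4]. The ineffectiveness of adaptive actions for memoryless point-to-point block coding is due to [5]. Adaptivity has also been studied with memory [6], and is useful when a second decoder observes the actions [7]. Neither feature is present here.

Asnani and Weissman [8, Sec. VII] formulate sequential coding with a VM as a Markov decision process. Their reconstruction is also sequential. For memoryless sources without lookahead, causal or zero-delay reconstruction typically makes scalar codes optimal [9], [10]. The effects below arise from delaying the reconstruction but not the actions.

The closest technique is that of Choudhuri, Kim and Mitra [11, Thm. 3], who combine Shannon strategies with block Markov coding to convey a causally known channel state. A single link with a fixed-length control word and a fixed action map is an instance of their problem. The scheme and auxiliary variables of Proposition 1 build on theirs and on [3]. Carrying data in the choice among equivalent codewords is the idea behind bits-back [12] and homophonic [13] coding.

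The logarithmic overhead of one-shot channel simulation is known to be necessary and sufficient [15], [16], and its constant has been sharpened in [17]. Our examples borrow a common-prefix channel from that literature. The new point is that this entire overhead, up to a constant, can separate adaptive from non-adaptive decoders.

### B. Contributions

- *Cascade with a VM at Node 3* (Sec. II). We find the rate-distortion-cost region when Node 2 issues the control words and the VM measures side information known at Nodes 1 and 2.
- *Cascade-broadcast, lossless compression* (Sec. III). We find the rate-cost region. It agrees with the block coding region whenever $R_b\ge\log|\mathcal A|+2$.
- *Adaptive actions* (Sec. IV). In the cascade, adaptivity is useless if the VM is deterministic or Node 3 reconstructs losslessly. For general single-link problems, we determine its largest gain to within an additive constant. We do the same for the gain from memory in the control.

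Alphabets are finite unless stated otherwise, and logarithms are binary. We write $|c|$ for the length of a binary word and $[u]^+=\max\{u,0\}$. Typicality is as in [18].

## II. Cascade Source Coding with Real-Time Control

### A. System Model

The pairs $(X_i,Y_i)$ are i.i.d. with pmf $p(x,y)$. In slot $i$, Node 1 observes $(X_i,Y_i)$ and Node 2 observes $Y_i$. Node 3 takes an action $A_i$ and observes $Z_i\sim p(z|Y_i,A_i)$. We represent $Z_i$ as a function of $(Y_i,A_i,\xi_i)$, where the noise variables $\xi_i$ are i.i.d. and independent of the sources. The cost $\Lambda(a)$ and the distortions $d_j(x,\hat x_j)$ are nonnegative and finite.

**Definition 1.** A *control code* is a finite prefix-free set $\mathcal C$ of binary words with a map $\alpha:\mathcal C\to\mathcal A$. The set containing only the empty word is allowed.

**Definition 2.** A *real-time code* of length $n$ performs two steps in slot $i$.

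1. Node 2 sends a word $C_i$, a function of $(Y^i,M_1^{i-1})$, from a control code determined by $i$ and $C^{i-1}$. Node 3 takes the action assigned to this word.
2. Node 1 sends Node 2 a message $M_{1i}\in\mathcal M_{1i}$, a function of $(X^i,Y^i)$.

After slot $n$, Node 2 computes $\hat X_1^n$ and a message $M_2\in\mathcal M_2$ from $(M_1^n,Y^n)$. Node 3 computes $\hat X_2^n$ from $(C^n,M_2,Z^n)$. The rates are
$$R_1=\frac1n\sum_i\log|\mathcal M_{1i}|,\qquad R_2=\frac1n\Big(\sum_i\mathrm E|C_i|+\log|\mathcal M_2|\Big).$$
The control is *memoryless* if each slot's control code is fixed in advance and $C_i$ depends only on its sender's current sample.

Thus a control word crosses one link within a slot. Memoryless control is the direct real-time version of the base layer of [1].

**Definition 3.** A tuple $(R_1,R_2,D_1,D_2,\Gamma)$ is *achievable* if, for every $\epsilon>0$, some code has rates, expected average distortions and expected average cost exceeding it by at most $\epsilon$.

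The achievable set is closed, and it is convex by concatenation of codes. Performance averaged over random codebooks is therefore achievable. The same holds within the class of codes with memoryless control.

### B. Rate-Distortion-Cost Region

**Proposition 1.** The achievable set is the closure of the set of tuples satisfying
$$R_1\ge I(X;\hat X_1,U|Y,V),\tag{1a}$$
$$R_2\ge \mathrm E|C|+\big[I(X,Y;U|V,C,Z)-I(V;C,Z|Q)\big]^+,\tag{1b}$$
$$D_1\ge\mathrm E\,d_1(X,\hat X_1),\qquad D_2\ge\mathrm E\,d_2(X,f(U,V,C,Z)),\qquad\Gamma\ge\mathrm E\Lambda(A),\tag{1c}$$
for some function $f$ and some pmf
$$p(v)\,p(x,y)\,p(\hat x_1,u|x,y,v)\,p(z|y,a).\tag{2}$$
Here $Q$ is a function of $V$, each value $q$ has a control code $(\mathcal C_q,\alpha_q)$, the word $C=\phi(V,Y)$ lies in $\mathcal C_Q$, and $A=\alpha_Q(C)$.

The variable $V$ selects the rule that turns the current sample into a word. The subtracted term in (1b) is the data rate carried by this selection.

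*Remark 1 (evaluation).* Let $\kappa=\lceil\log|\mathcal A|\rceil$. The *$\ell$-truncation* $C'$ of $C$ replaces each word longer than $\ell$ by its first $\ell$ bits followed by a $\kappa$-bit name of its action. This gives a control code with the same actions. The discarded tails with a common head are prefix-free, so $H(C|C',Q)\le\mathrm E[|C|-\ell]^+$.

Use $C'$ with $U'=(U,C)$. Then (1a) and (1c) are unchanged. The difference in (1b) equals
$$I(X,Y;U,C,Z|V)-I(X,Y,V;C,Z|Q),\tag{3}$$
so it grows by at most $H(C|C',Q)$. Hence (1b) grows by at most $\kappa\Pr[|C|>\ell]\le\kappa R_2/\ell$. For bounded word lengths, Carathéodory's theorem bounds the auxiliary alphabets in the usual way [18, App. C].

The converse is proved in Appendix A. Achievability uses the following result [3, Thm. 1]. Let $(X,Y',Z')$ be an i.i.d. source with $X-Y'-Z'$, where $Y'$ is known at Nodes 1 and 2 and $Z'$ at Node 3. For every $p(\hat x_1,u|x,y')$ and $f$, block codes approach the rates $I(X;\hat X_1,U|Y')$ and $I(X,Y';U|Z')$, with the distortions of $\hat X_1$ and $f(U,Z')$.

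Take such a code of length $m$ for $Y'=(Y,V)$ and $Z'=(V,C,Z)$, with second-hop rate $R'$ just above $I(X,Y;U|V,C,Z)$. Choose $r\in[0,R']$ with either $r<I(V;C,Z|Q)$ or $r=0$. We use $B$ blocks of $m$ slots and ignore integer rounding.

*Codebooks.* Independently for each block, draw $q^m$ i.i.d. from $p(q)$. Given $q^m$, draw $2^{mr}$ independent sequences $v^m(j)$ from $\prod_ip(v_i|q_i)$.

*Encoding.* Fix $J_1$. In block $t$, Node 2 sends the words $\phi(v_i(J_t),Y_i)$. In the last slot of the block, Node 1 sends its block-code message, computed with $V^m=v^m(J_t)$. Node 2 then forms its reconstruction and its $mR'$-bit index. The first $mr$ bits of this index become $J_{t+1}$, which Node 1 can also compute. The other bits, and the whole index of block $B$, are placed in $M_2$.

*Decoding.* The index $J_t$ is independent of the codebook, sources and noise of block $t$. Averaged over codebooks, that block is therefore i.i.d. with the desired law of $(X,Y,V,C,Z)$. By the packing lemma, Node 3 recovers $J_t$ from $(q^m,C^m,Z^m)$ with error probability tending to zero. It then has every $V^m$ and every index, and applies the block decoder.

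The second-hop rate is at most $\mathrm E|C|+R'-r+R'/B$. Let $m\to\infty$, then $B\to\infty$, and let $r$ approach $\min\{R',I(V;C,Z|Q)\}$. This gives (1). ∎

## III. Cascade-Broadcast Source Coding with Real-Time Control

### A. System Model

Node 1 observes an i.i.d. source $X^n$. In slot $i$ it broadcasts a word $C_i$, a function of $X^i$, from a control code determined by $i$ and $C^{i-1}$. The word fixes $A_i$. A memoryless VM $p(y,z|x,a)$ then delivers $Y_i$ to Node 2 and $Z_i$ to Node 3.

After slot $n$, Node 1 broadcasts $M_b$ and sends $M_1$ to Node 2, which then sends $M_2$ to Node 3. These messages have fixed rates, and each node may use everything it has observed. The broadcast rate is
$$R_b=\frac1n\Big(\sum_i\mathrm E|C_i|+\log|\mathcal M_b|\Big).$$
Nodes 2 and 3 must reconstruct $X^n$ with vanishing Hamming distortion.

### B. Lossless Compression

With block codes, the region is the union over $p(a|x)$ with $\mathrm E\Lambda(A)\le\Gamma$ of the triples satisfying [1, Prop. 2]
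$$R_b\ge I(X;A),\quad R_1+R_b\ge H(X)-I(X;Y|A),\quad R_2+R_b\ge H(X)-I(X;Z|A).\tag{4}$$

**Proposition 2.** With real-time control, the achievable set is the closure of the set of $(R_1,R_2,R_b,\Gamma)$ with nonnegative rates, $\Gamma\ge\mathrm E\Lambda(A)$ and
$$R_b\ge\mathrm E|C|,\tag{5a}$$
$$R_1+R_b\ge\rho+H(X)-I(X;Y|C,Q),\tag{5b}$$
$$R_2+R_b\ge\rho+H(X)-I(X;Z|C,Q),\tag{5c}$$
for some control codes $(\mathcal C_q,\alpha_q)$ and some pmf $p(q)p(x)p(c|x,q)p(y,z|x,a)$. Here $C\in\mathcal C_Q$, $A=\alpha_Q(C)$, and $\rho=\mathrm E|C|-H(C|Q)$ is the redundancy of the control code.

The converse is proved in Appendix B. For achievability, write $C=\phi(V,X)$, where $V$ contains $Q$ and is independent of $X$. Put $r_b=R_b-\mathrm E|C|$ and fix $r>\log|\mathcal X|$. We may assume that (5b) and (5c) are strict.

For each of $B$ blocks, draw $q^m$ and $2^{mr}$ sequences $v^m(j)$ as before. Also assign each pair $(j,x^m)$ four independent uniform bin indices, of rates $r$, $r_b$, $R_1$ and $R_2$.

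Fix $J_1$. In block $t$, Node 1 broadcasts the words $\phi(v_i(J_t),X_i)$. It then bins the pair formed by $J_t$ and the current source block. The first index becomes $J_{t+1}$, the second goes in $M_b$, and the third goes in $M_1$. Finally, $J_{B+1}$ is appended to $M_b$, at rate $r/B$.

Node 2 decodes the blocks backward. Knowing $J_{t+1}$, it seeks the unique pair $(j,x^m)$ that has the three known indices and makes $(v^m(j),x^m,C^m,Y^m)$ typical. The true pair qualifies with probability tending to one. Separating $j=J_t$ from $j\ne J_t$, the expected number of false pairs that qualify is at most
$$\Big(|\mathcal X|^m+2^{m(r-I(V;C,Y|Q)+H(X|V,C,Y)+\delta)}\Big)2^{-m(r+r_b+R_1)},$$
where $\delta$ is arbitrarily small. We have
$$H(X|V,C,Y)-I(V;C,Y|Q)=H(X)-H(C|Q)-I(X;Y|C,Q),$$
so this number vanishes by (5b) and the choice of $r$.

Node 2 now sends the fourth indices. Node 3 decodes in the same way, using (5c). Letting $B\to\infty$ completes the proof. ∎

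**Corollary 1.** Suppose that $p(a|x)$ meets the cost constraint, that (4) holds, and that $R_b\ge H(A)+2$. Then the rates are achievable in real time. In particular, the real-time and block regions agree on $R_b\ge\log|\mathcal A|+2$.

*Proof.* By the Knuth–Yao theorem [14], there is a possibly infinite prefix-free set, labeled by actions, such that
$$\sum_{c:\,\alpha(c)=a}2^{-|c|}=p(a),\qquad\sum_c|c|\,2^{-|c|}<H(A)+2.$$
Given $(X,A)$, pick a word $c$ labeled $A$ with probability $2^{-|c|}/p(A)$. Then $\Pr[C=c]=2^{-|c|}$.

Apply Proposition 2 to the $\ell$-truncation $C'$, with $Q$ constant. Since $C'$ determines $A$ and $C'-A-(X,Y,Z)$, conditioning on $C'$ in (5) is equivalent to conditioning on $A$. As $\ell\to\infty$, we have $\mathrm E|C'|\to\mathrm E|C|$. Also $H(C')\ge\sum_{|c|\le\ell}|c|2^{-|c|}$, so $\rho\to0$.

Conversely, (5) always implies (4). Indeed, $\rho\ge0$, $\mathrm E|C|\ge H(C|Q)\ge I(X;A)$, and $I(X;Y|C,Q)\le I(X;Y|A)$, with the same inequality for $Z$. ∎

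### C. Example: Switching-Dependent Side Information

Consider the S-channel example of [1, Sec. III-C]. The source is a fair bit, and $W$ is obtained from it with $p(0|0)=0.4$ and $p(1|1)=1$. Action 1 shows $W$ only to Node 2, at unit cost. Action 2 shows it only to Node 3, at no cost. Let $0<\Gamma\le1/2$, leave $R_2$ unconstrained, and minimize $R_1+R_b$.

Let $I^*\approx0.2460$ be the capacity of the S-channel, attained by $p^*$. By (4), even block codes need $R_1+R_b\ge1-\Gamma I^*$.

Real-time codes attain this bound whenever $2\Gamma\le R_b\le1-\Gamma I^*$. In a fraction $2\Gamma$ of the slots, use a one-bit control code with $\Pr[A=1|X=x]=p^*(x)$. Elsewhere, use the empty word and action 2. The control bit is fair, so $\rho=0$. The posterior under action 1 is $p^*$, so $I(X;Y|C,Q)=\Gamma I^*$.

With memoryless control, Fano's inequality gives
$$n(R_1+R_b)\ge\sum_i\big[H(C_i)+H(X_i|C_i,Y_i)\big]-o(n)=\sum_i\big[1-I(X_i;Y_i|C_i)\big]-o(n).$$
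Each $C_i$ either is constant or determines $X_i$. Hence $R_1+R_b\ge1-\Gamma I(X;W)$, where $I(X;W)\approx0.2365$. This is the performance of source-independent, or greedy, actions.

At the values $R_b=0.4$ and $\Gamma=0.1$ used in [1], memoryless control thus loses the entire advantage in $R_1$ over greedy actions. Optimal real-time control keeps all of it.

## IV. Adaptive Actions

We return to Definition 2 and let the action map in slot $i$ depend also on $Z^{i-1}$. The set of words still depends only on $i$ and $C^{i-1}$.

**Proposition 3.** Adaptive actions do not enlarge the region of Proposition 1 in either of the following cases:

- (a) $Z$ is a function of $(Y,A)$;
- (b) $d_2$ is the Hamming distortion and $D_2=0$.

The proof is in Appendix A. Outside these cases the conclusion can fail, even on a single link.

Take $X=Y$ and drop the reconstruction at Node 2, so that Node 2 is simply an encoder. For a feasible pair $(D,\Gamma)$, the block coding rate is [2]
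$$R_{\rm blk}=\min\ I(X;A)+I(X;U|A,Z).\tag{6}$$
The minimum is over $p(a,u|x)$ and $f$ with $\mathrm E\,d(X,f(U,Z))\le D$ and $\mathrm E\Lambda(A)\le\Gamma$.

Let $R_{\rm ad}$ be the least real-time rate with adaptive actions. Let $R_{\rm rt}$ be the least rate with non-adaptive actions, which is given by Proposition 1. Let $R_{\rm ml}$ be the least rate with non-adaptive actions and memoryless control.

**Proposition 4.** Every single-link problem satisfies
$$R_{\rm blk}\le R_{\rm ad}\le R_{\rm rt}\le R_{\rm ml}\le R_{\rm blk}+\log(R_{\rm blk}+1)+5.\tag{7}$$
For every integer $k\ge2$ and each of the first three inequalities, there is a finite-alphabet problem in which the left side of that inequality is at most $2k$ and the right side exceeds it by at least $\log k-6$.

Consequently, over problems with $R_{\rm blk}\le R$, the supremum of each of these three gaps is $\log R+O(1)$ as $R\to\infty$.

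*Remark 2.* The second gap has a simple cause. The encoder hides data about one sample in the next control word, masked by the next sample. Removing the mask takes a costly measurement. An adaptive decoder pays only when it has just learned that it needs the data. A non-adaptive decoder must decide before it knows.

The proof is in Appendix C.

## V. Concluding Remarks

Real-time control generally reveals more about the current sample than the action requires. The optimal schemes above reduce this excess by randomizing the control and using earlier data as the randomness. In the lossless cascade-broadcast problem, this removes the whole loss once the broadcast link is wide enough. In lossy problems, reading the embedded data may be expensive, which gives adaptivity its value.

Three problems remain open: the exact adaptive region for noisy VMs, control that crosses both hops within a slot, and the real-time version of the common reconstruction problem of [1].

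## Appendix A: Converse Proof for Propositions 1 and 3

Consider any code, possibly adaptive. Put $S_i=(X_i,Y_i)$ and
$$Q_i=(C^{i-1},Z^{i-1}),\qquad V_i=(S^{i-1},Z^{i-1}),\qquad U_i=(M_2,C_{i+1}^n,Z_{i+1}^n).$$
By causality, $V_i$ is a function of $(S^{i-1},\xi^{i-1})$ and is therefore independent of $S_i$. The variable $Q_i$ is a function of $V_i$ and determines the control code. The word $C_i$ is a function of $(V_i,Y_i)$, and $\hat X_{2i}$ is a function of $(U_i,V_i,C_i,Z_i)$.

Since $Z^n$ is a function of $(M_1^n,Y^n,\xi^n)$, we have $X^n-(M_1^n,Y^n)-Z^n$. Thus
$$\begin{aligned}nR_1&\ge I(X^n;M_1^n,Z^n|Y^n)\\&=\sum_iI(X_i;M_1^n,Z^n,X^{i-1},Y^{n\setminus i}|Y_i)\\&\ge\sum_iI(X_i;\hat X_{1i},U_i|Y_i,V_i).\end{aligned}\tag{8}$$
For the second hop,
$$\begin{aligned}\log|\mathcal M_2|&\ge I(S^n;M_2,C^n,Z^n)-I(S^n;C^n,Z^n)\\&=\sum_i\big[I(S_i;U_i,C_i,Z_i|V_i)-I(S_i,V_i;C_i,Z_i|Q_i)\big].\end{aligned}\tag{9}$$
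The first sum follows from the chain rule over $S_i$ and the independence of $S_i$ and $V_i$. The second follows from the chain rule over $(C_i,Z_i)$ and
$$H(C_i,Z_i|S^n,Q_i)=H(Z_i|Y_i,A_i)=H(C_i,Z_i|S_i,V_i).$$

Select a uniform slot and append its index to $Q$ and $V$. Then (8), (9), identity (3) and $\log|\mathcal M_2|\ge0$ give (1).

The factorization (2) still requires
$$Z_i-(Y_i,A_i)-(S_i,V_i,U_i,\hat X_{1i}).\tag{10}$$
For non-adaptive codes, $A_i$ and the variables on the right are functions of $(S^n,\xi^{n\setminus i})$, so (10) holds. This proves Proposition 1. In case (a) of Proposition 3, (10) is trivial.

In case (b), let the Hamming distortion be at most $\epsilon$. Fano's inequality and the first line of (8) give
$$H(X|Y)\le R_1+\delta(\epsilon),\qquad H(X|V,C,Z)\le I(S;U|V,C,Z)+\delta(\epsilon),$$
where $\delta(\epsilon)\to0$. We may therefore replace $U$ by $X$, losing at most $\delta(\epsilon)$ in each rate. After this replacement, (10) holds because $A_i$ and the variables on its right are functions of $(S^n,\xi^{i-1})$. ∎

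## Appendix B: Converse Proof for Proposition 2

Let $Q_i=C^{i-1}$, which is independent of $X_i$ and determines the control code. If the Hamming distortions are at most $\epsilon$, Fano's inequality gives
$$\begin{aligned}nR_1+\log|\mathcal M_b|+n\delta(\epsilon)&\ge H(X^n|C^n,Y^n)\\&=nH(X)-H(C^n)-I(X^n;Y^n|C^n)\\&\ge\sum_i\big[H(X)-H(C_i|Q_i)-I(X_i;Y_i|C_i,Q_i)\big].\end{aligned}$$
The last step uses $H(Y^n|C^n)\le\sum_iH(Y_i|C_i,Q_i)$ and $H(Y^n|X^n,C^n)=\sum_iH(Y_i|X_i,A_i)$.

Add $\sum_i\mathrm E|C_i|$ to both sides, select a uniform slot, and append its index to $Q$. This gives (5b). The same argument with $(M_2,Z^n)$ gives (5c). The bound (5a) and the cost constraint follow from the definitions. ∎

## Appendix C: Proof of Proposition 4

For a code of rate $R$, write $M=(C^n,M_2)$. Since $H(C_i|C^{i-1})\le\mathrm E|C_i|$, we have $H(M)\le nR$.

### 1) The inequalities (7)

The two middle inequalities are inclusions between classes of codes.

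The first is the result of [5], which we prove for completeness. We avoid the auxiliary variable of [1, App. A], because it contains $Z_{i+1}^n$, which may depend on $Z_i$ under adaptive actions. Instead, let $U_i=(M,Z^{i-1},X_{i+1}^n)$. This variable determines $A_i$ and satisfies $U_i-(X_i,A_i)-Z_i$. Then
$$nR\ge I(X^n;M,Z^n)-I(X^n;Z^n|M)\ge\sum_i\big[I(X_i;U_i,Z_i)-H(Z_i|A_i)+H(Z_i|X_i,A_i)\big].$$
Appending a uniform slot index to $U$ gives
$$R\ge I(X;U,Z)-I(X;Z|A)=I(X;A)+I(X;U|A,Z).$$
The reconstruction $\hat X_i$ is a function of $(U_i,Z_i,\xi_{i+1}^n)$, and $\xi_{i+1}^n$ is independent of $(X_i,U_i,Z_i)$. Fixing its best value gives the function $f$ in (6).

For the last inequality, take an optimizer of (6). By [15, Thm. 1], there is a finite $V$, independent of $X$, such that $A$ is a function of $(X,V)$ and
$$H(A|V)\le I(X;A)+\log(I(X;A)+1)+4.$$
Set $Q=V$ and use a Huffman code for each $p(a|v)$, so that $\mathrm E|C|\le H(A|V)+1$. Generate $U$ from $p(u|x,a)$, so that $I(X;U|V,C,Z)\le I(X;U|A,Z)$. The scheme of Sec. II with $r=0$ has memoryless control and attains the claimed bound.

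### 2) Three examples

We first let the distortion depend on the action and the measurement. Part 4 removes this dependence.

Let $G$ be uniform on $\{0,1\}^k$, and let $\tau(g,a)$ be the length of the longest common prefix of $g$ and $a$. Let $N$ be a $k$-bit string with a uniform number of leading zeros in $\{0,\dots,k-1\}$, followed by a one and then by fair bits. With $D=(k+1)/2$,
$$\mathrm E[k-\tau(G,G\oplus N)]=D,\qquad H(N)=\log k+D-1.\tag{11}$$

The source is $X=(G,T)$, where $T\in\mathcal T$ is independent of $G$. Put $\mu=\log|\mathcal T|$. An action is a pair $(a,b)\in\{0,1\}^k\times\{0,1\}$, with cost $b$.

The VM returns $(F,G')$. The flag $F$ is independent Bernoulli$(\gamma)$ noise. The reading $G'$ equals $G$ if $b=1$ and is erased otherwise. The distortion is
$$d=k-\tau(G,a)+\frac{\mu}{\gamma}\,\mathbf 1\{F=1,\ \hat T\ne T\},\tag{12}$$
and the constraints are $D$ and $\Gamma=\gamma$.

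*Example 1.* Let $T$ be constant and $\gamma=1$. Choosing $U=A=(G\oplus N,0)$ in (6) gives
$$R_{\rm blk}\le k-H(N).$$

*Example 2.* Let $T$ be distributed as $N$, and let $\gamma=1/k$. Send $C_i=G_i\oplus T_{i-1}$ and take the action $(C_i,F_{i-1})$, with $T_0=0$ and $F_0=0$. If $F_i=1$ and $i<n$, the decoder reads $G_{i+1}$ and recovers $T_i=C_{i+1}\oplus G_{i+1}$. The cost is at most $\gamma$ and the distortion tends to $D$. Hence
$$R_{\rm ad}\le k.$$

*Example 3.* Let $\gamma=1$. Let $T$ be a blank with probability $1-1/k$, and otherwise uniform on $\{0,1\}^{k^2}$. Then $H(N)\le k\le H(T)\le k+1$. In Proposition 1, take $Q$ constant, $V=N$, $C=G\oplus V$, $A=(C,1)$ and $U=T$. This gives
$$R_{\rm rt}\le k+H(T)-H(N).$$

All three upper bounds are at most $2k$.

### 3) Lower bounds

If $C$ is a function of a uniform $G$, and $a$ is a function of $C$, then
$$\mathrm E\,\tau(G,a)\le H(C)+1.\tag{13}$$
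To see this, suppose that $\Pr[C=c]=2^{-s}$. Then
$$\mathrm E[\tau|C=c]\le\sum_{j\ge1}\min\{1,2^{s-j}\}=\lfloor s\rfloor+2^{s-\lfloor s\rfloor}\le s+1.$$

Consider a code with rate $R$, distortion $\Delta$ and cost $\Gamma'$. Put $\tau_i=\tau(G_i,a_i)$ and $e_i=\Pr[\hat T_i\ne T_i|F_i=1]$. By (12),
$$\sum_i(\mathrm E\tau_i-\mu e_i)=n(k-\Delta).\tag{14}$$

*Adaptive codes.* Apply (13) conditionally on $(X^{i-1},Z^{i-1},T_i)$. This gives
$$\mathrm E|C_i|\ge H(C_i|X^{i-1},T_i)\ge\mathrm E\tau_i-1.\tag{15}$$
Therefore
$$R+\Delta\ge k-1.\tag{16}$$

*Non-adaptive codes.* Let $O$ consist of $M$ and all the readings $G'_i$. It is a function of $X^n$, so $F^n$ is independent of $(X^n,O)$. Fano's inequality, conditioned on $F_i=1$, then gives $H(T_i|O)\le1+\mu e_i$.

The message $M$ fixes which readings are taken, so $H(O)\le nR+nk\Gamma'$. On the other hand, by (15),
$$\begin{aligned}H(O)&=\sum_i\big[I(T_i;O|X^{i-1})+I(G_i;O|X^{i-1},T_i)\big]\\&\ge\sum_i\big[I(T_i;O)+H(C_i|X^{i-1},T_i)\big]\\&\ge\sum_i\big[H(T)-2+\mathrm E\tau_i-\mu e_i\big].\end{aligned}$$
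With (14), we obtain
$$R+\Delta+k\Gamma'\ge k+H(T)-2.\tag{17}$$

*Memoryless control in Example 3.* The triples $(G_i,T_i,C_i)$ are independent, and $\hat T^n$ is a function of $(M,G^n)$. Using $\log|\mathcal M_2|\ge I(T^n;M_2|C^n,G^n)$ and Fano's inequality,
$$\begin{aligned}nR&\ge\sum_i\big[H(C_i)+H(T_i|C_i,G_i)-1-\mu e_i\big]\\&=\sum_i\big[H(T)+I(G_i;C_i)-1-\mu e_i\big].\end{aligned}$$
Conditioning on whether $T_i$ is blank increases $I(G_i;C_i)$ by at most one bit. By (13) and $\tau_i\le k$,
$$I(G_i;C_i)\ge\Big(1-\frac1k\Big)\big(\mathrm E[\tau_i|T_i\text{ blank}]-1\big)-1\ge\mathrm E\tau_i-3.$$
Thus
$$R+\Delta\ge k+H(T)-4.\tag{18}$$

### 4) Reduction to an ordinary distortion measure

Append to each source sample independent tokens $L_{a,f}$, for $a\in\{0,1\}^k$ and $f\in\{0,1\}$. Each token is uniform on a set of size $\Theta$. The VM additionally reveals $L_{a,F}$.

A reconstruction is now a tuple $(\hat T,a',f',l)$. If $l=L_{a',f'}$, its distortion is (12) with $(a',f')$ in place of $(a,F)$. Otherwise its distortion is $d_{\max}=k+\mu/\gamma$. This measure depends only on the source and the reconstruction. Choose $\log\Theta\ge(2k+1)d_{\max}$.

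The upper bounds of Part 2 remain valid, because the decoder can report its true action, flag and token.

For the lower bounds, call a slot *forged* if $(a',f')\ne(a,F)$ but $l=L_{a',f'}$. Run the decoder with a fixed message $w$, and let $\Phi(w)$ be the number of forged slots. Given $(G^n,T^n,F^n)$ and the tokens revealed in this run, the unseen tokens are independent and uniform. This also holds for adaptive actions. Therefore
$$\mathrm E\,\Theta^{\Phi(w)}\le\Big(1+\frac{\Theta-1}{\Theta}\Big)^n\le2^n.$$
Let $p_M$ be the pmf of $M$. Jensen's inequality gives
$$\mathrm E[\Phi(M)]\log\Theta-H(M)=\mathrm E\log\big(p_M(M)\,\Theta^{\Phi(M)}\big)\le\log\sum_wp_M(w)\,\mathrm E\,\Theta^{\Phi(w)}\le n.$$
If $R\le2k$, the expected fraction of forged slots is thus at most $1/d_{\max}$. In every other slot, (12) is at most the new distortion. The average of (12) therefore exceeds the new average distortion by at most one.

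Fixing all tokens turns the code into a code of the same class for the problem of Part 2. The bounds (16)–(18) are linear in rate, distortion and cost, so they survive averaging over the tokens. Up to the vanishing slack in Definition 3, we may substitute $\Gamma'\le\gamma$ and, by (11),
$$\Delta\le D+1=H(N)+2-\log k.$$
For Examples 1, 2 and 3, respectively, this yields
$$\begin{aligned}R_{\rm ad}&\ge k-H(N)+\log k-3,\\R_{\rm rt}&\ge k+\log k-5,\\R_{\rm ml}&\ge k+H(T)-H(N)+\log k-6.\end{aligned}$$
Each right side is less than $2k$, so codes with $R>2k$ satisfy these bounds too. Comparison with Part 2 completes the proof. ∎
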